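# Littlestone Dimension and Thicket Density Determine the Minimax Regret of Label Efficient Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*— A forecaster predicts $n$ binary labels from side information, may look at only $m$ of them, and competes with a class of experts whose best member errs at most $L$ times. We show that for every infinite class of finite Littlestone dimension $d$, and every $m$ above a threshold that depends only on the class, the minimax regret on individual sequences is $d+\sqrt{dL}+L\sqrt{d/m}+\kappa n/m$ to within universal constant factors. The integer $\kappa$ is the thicket density of the class, known in model theory as Shelah's $\omega$-rank. For finite classes the formula holds with $\kappa=0$, provided that $n\le e^{\sqrt m}$. Below the threshold we bound the regret by a version of $\kappa$ measured at a scale close to $\sqrt m$, and we prove that no higher power of $m$ can be used.**

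***Index Terms*— label efficient prediction, individual sequences, active learning, Littlestone dimension, thicket density**

## I. Introduction

In label efficient prediction, introduced by Helmbold and Panizza [1], a forecaster must guess each of $n$ labels but may see only $m$ of them. Cesa-Bianchi, Lugosi, and Stoltz [2] showed that the worst-case regret against $N$ experts is of order $n\sqrt{(\ln N)/m}$, and that it is achieved by querying according to independent coin tosses. When the best expert has loss at most $L$, they obtained the bound
$$\sqrt{nL(\ln N)/m}+(n/m)\ln N .$$
These results see a class of experts only through its size. They leave open how many labels a given class requires, and which properties of the class decide this number.

When every label is revealed, the corresponding question has been answered. The Littlestone dimension $d$ governs the noiseless case [3], the minimax regret is of order $\sqrt{dn}$ [4], [5], and the optimal expected number of mistakes is $L+\Theta(d+\sqrt{dL})$ [6]. We show that with a label budget one more parameter is needed. Once $m$ exceeds a threshold depending on the class, the minimax regret is of the exact order
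$$d+\sqrt{dL}+L\sqrt{\frac dm}+\kappa\,\frac nm .$$
The first two terms are the regret with full information. The third is the cost of noise, and it does not involve $n$. The last is the cost of noticing rare events.

The coefficient $\kappa$ is an integer between $0$ and $d$. It is the growth exponent of the number of paths that the class can realize in a binary tree. Bhaskar [7] named this exponent *thicket density* and identified it with Shelah's $\omega$-rank. The Littlestone dimension is Shelah's $2$-rank, so two classical ranks of stability theory together determine the value of labels. The gain over [2] can be polynomial. For a fixed class, $L=n^{3/4}$ and $m=n^{1/2}$, the regret is of order $n^{1/2}$, whereas $\sqrt{nL/m}=n^{5/8}$.

Earlier bounds on the labels saved by selective sampling with general classes rest on stochastic assumptions. These include a gap between the expected losses of the experts (Castro, Hellström, and van Erven [8]), a correctly specified noise model (Sekhari, Sridharan, Sun, and Wu [9]), and i.i.d. data (Hanneke and Yang [10]). The closest result is due to Hanneke [11]. For i.i.d. data with best error rate $\beta$, he showed that the leading term of the number of labels needed for excess risk $\varepsilon$ is $\beta^2/\varepsilon^2$ times the VC dimension, matching the lower bounds of [12], [13]. Our third term is the counterpart of this result for individual sequences. Like Hanneke, we confine most queries to a small and difficult part of the data.

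We also draw on prediction with abstention. The trade-off between mistakes and abstentions on noiseless sequences was studied in [14], [15], and our trees are a variant of those of Zhang and Chaudhuri [15]. Similar trees occur in apple tasting [16]. Neu and Zhivotovskiy [17] showed that abstention yields fast rates on noisy sequences. Our main technical step is to show that, after a limited number of abstentions, the regret on a noisy sequence is governed by $\kappa$ rather than $d$. The proofs use minimax duality as in [18] and the random sampling method of Clarkson and Shor [19].

We consider expected regret against an oblivious adversary, and the forecaster is given the bound $L$. We make no claim of computational efficiency.

## II. Classes of experts and the label efficient model

Let $\mathcal H$ be a class of at least two functions, called experts, from an arbitrary set $\mathcal X$ to $\{0,1\}$. The game is described in Figure 1.

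> **Parameters:** class $\mathcal H$, integers $n\ge m\ge1$ and $0\le L\le n$.
>
> The environment fixes a sequence $(x_1,y_1),\dots,(x_n,y_n)$ on which some expert errs at most $L$ times. For each round $t=1,\dots,n$:
>
> (1) the forecaster observes $x_t$;
>
> (2) it predicts $\widehat y_t\in\{0,1\}$, possibly at random;
>
> (3) if it has made fewer than $m$ queries, it may ask for $y_t$.

Fig. 1. Label efficient prediction with a class of experts.

The minimax regret is
$$V(n,m,L)=\inf\,\sup\left(\mathbb E\sum_{t=1}^n\mathbb I[\widehat y_t\ne y_t]-\min_{h\in\mathcal H}\sum_{t=1}^n\mathbb I[h(x_t)\ne y_t]\right),$$
where the infimum is over forecasters and the supremum is over the sequences allowed in Figure 1.

For $\mathcal G\subseteq\mathcal H$, write $\mathcal G_{x,y}=\{h\in\mathcal G:h(x)=y\}$. We define *$(w,k)$-rich* classes recursively. If $w=0$ or $k=0$, a class is $(w,k)$-rich when it is nonempty. Otherwise, $\mathcal G$ is $(w,k)$-rich when there are a point $x$ and a *default label* $y$ such that
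$$\mathcal G_{x,y}\text{ is }(w-1,k)\text{-rich}\qquad\text{and}\qquad \mathcal G_{x,1-y}\text{ is }(w-1,k-1)\text{-rich}.$$
In other words, the class realizes every path with at most $k$ departures from the default labels in some tree of depth $w$. Richness is preserved when $w$ or $k$ is decreased.

The *Littlestone dimension* $d$ is the largest integer such that $\mathcal H$ is $(d,d)$-rich. We assume that it is finite, since otherwise a random path in a tree of depth $n$ forces regret $n/2$. Define
$$\kappa_w=\max\{k\le d:\ \mathcal H\text{ is }(w,k)\text{-rich}\},\qquad \kappa=\lim_{w\to\infty}\kappa_w .$$
The sequence $\kappa_w$ is nonincreasing and equals $d$ for $w\le d$. Let $w_0$ be the least positive integer with $\kappa_{w_0}=\kappa$. We check in Remark 3.1 that $\kappa$ is the thicket density.

We have $\kappa=0$ exactly when $\mathcal H$ is finite. Indeed, a $(w,1)$-rich class has more than $w$ members, and an infinite class can always be split into an infinite part and a nonempty part. Every pair $\kappa\le d$ occurs: take the functions that are arbitrary on $d-\kappa$ fixed points and equal $1$ at no more than $\kappa$ of infinitely many other points.

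Throughout the paper,
$$\Phi(k)=d+\sqrt{dL}+L\sqrt{\frac dm}+k\,\frac nm .$$

*Theorem 1:* There are universal constants $c,C>0$ with the following property. Let $d^5w_0^4\le m\le n$, and assume that $\mathcal H$ is infinite or that $n\le e^{\sqrt m}$. Then, for all $0\le L\le n$,
$$c\,\Phi(\kappa)\le V(n,m,L)\le C\,\Phi(\kappa).$$

Thus, in this range of budgets, a regret $R$ that exceeds a constant multiple of $d+\sqrt{dL}$ costs on the order of $dL^2/R^2+\kappa n/R$ labels. Theorem 1 follows from Theorems 2 and 7, which hold for all $m\ge d$.

## III. A label efficient forecaster

*Theorem 2:* For each $\varepsilon\in(0,1/4]$ there is a constant $C_\varepsilon$ such that, for every class, all $d\le m\le n$ and all $0\le L\le n$,
$$V(n,m,L)\le C_\varepsilon\left(\Phi(\kappa_w)+ne^{-\sqrt m}\right),\qquad\text{where } w=\left\lfloor\frac{(m/d)^{1/2-\varepsilon}}{d}\right\rfloor .$$

Since $e^{-\sqrt m}\le1/m$, the last term matters only when $\kappa_w=0$. In particular, $V(n,m,L)=O(\Phi(d))$ for all $m\ge d$.

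The forecaster is built from screens. A *screen* is a forecaster that may *pass* a round instead of predicting. Its regret against $h$ is
$$r(h)=\sum_{t\text{ not passed}}\big(\mathbb I[\widehat y_t\ne y_t]-\mathbb I[h(x_t)\ne y_t]\big).$$
A *full-information* screen sees every label, including those of the rounds it passes. We place two screens in front of an ordinary forecaster, as in Figure 2. The fewer rounds a stage receives, the more densely it can sample them.

> **Parameters:** screens $S_1,S_2$ and a forecaster $S_3$. They use independent randomization, and each has a budget of $\lfloor m/3\rfloor$ queries.
>
> For each round $t=1,\dots,n$:
>
> (1) give $x_t$ to $S_1$; if $S_1$ passes, give it to $S_2$; if $S_2$ passes, give it to $S_3$;
>
> (2) output the prediction so obtained;
>
> (3) reveal $y_t$ only to those stages that received $x_t$ and ask for its label.

Fig. 2. The three-stage forecaster.

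We use two published results.

- **(F1)** [4] For $T\ge d$ there are at most $(eT/d)^d$ *reference predictors*, each predicting at time $t$ from $x_1,\dots,x_t$ alone, such that for all $h\in\mathcal H$ and all $x_1,\dots,x_T$, one of them outputs $h(x_1),\dots,h(x_T)$.
- **(F2)** [5] For every $T$ there is a full-information forecaster with expected regret $O(\sqrt{dT})$ on every sequence of length $T$.

We also use the fact that a Bernoulli variable $Z$ with mean $p$ satisfies
$$\mathbb E\,e^{Z}\le e^{2p},\qquad \mathbb E\,e^{-Z}\le e^{-p/2}.\tag{1}$$

### A. Screening with full information

We begin with noiseless sequences. The following argument is essentially that of [15].

*Lemma 3:* If $k=\kappa_w<d$, there is a deterministic full-information screen $P$ that makes at most $k$ mistakes and at most $w$ passes on every sequence labeled by a member of $\mathcal H$.

PROOF. The screen keeps a triple $(\mathcal G,v,j)$, initially $(\mathcal H,w,k+1)$, such that $\mathcal G$ contains the labeling expert and is not $(v,j)$-rich. This property forces $v,j\ge1$.

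Given $x$, suppose that $\mathcal G_{x,1-y}$ is not $(v-1,j-1)$-rich for some $y$. Then $P$ predicts $y$, and after a mistake it moves to $(\mathcal G_{x,1-y},v-1,j-1)$. If there is no such $y$, both parts of $\mathcal G$ are $(v-1,j-1)$-rich, so neither is $(v-1,j)$-rich. Then $P$ passes, sees the label $y$, and moves to $(\mathcal G_{x,y},v-1,j)$. The bounds follow because $v$ and $j$ remain positive. ∎

*Remark 3.1:* The largest number of paths realized by $\mathcal H$ in a tree of depth $T$ is of order $T^\kappa$, so $\kappa$ is the thicket density of [7]. Indeed, $(T,\kappa)$-richness gives at least $\binom T\kappa$ paths. If $\kappa=d$, the upper bound follows from (F1). Otherwise, a realized path is determined by the times of the mistakes of $P$ and the labels at its passes, which leaves at most $2^{w_0}(T+1)^\kappa$ possibilities.

The next lemma carries the bound $k$ over to noisy sequences.

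*Lemma 4:* Let $T\ge d$, $\ell\ge0$ and $0<\theta\le1/12$. Put
$$a=2d\ln\frac{eT}d,\qquad D=\left\lceil\frac{4a}{\ln(1/(4\theta))}\right\rceil,\qquad A=\left\lceil\frac{2(\ell+a)}\theta\right\rceil .$$
There is a full-information screen for sequences of length at most $T$ that never passes more than $A$ times, and that satisfies $\mathbb E\max_h r(h)\le\Gamma$ whenever some expert errs at most $\ell$ times. Here
$$\Gamma=2+D/2 .\tag{2}$$
If $k=\kappa_w<d$ and $18\theta wD<1$, we may take instead
$$\Gamma=2+\frac{2k\ln(T+1)+4}{\ln\big(1/(18\theta wD)\big)} .\tag{3}$$

PROOF. By Lemma 9 in Appendix I, we may assume that the sequence is drawn from a known, finitely supported distribution on sequences on which some expert errs at most $\ell$ times. Let $\widehat y_t$ be the more likely label given the past examples and $x_t$, and let $\nu_t\le1/2$ be its conditional error probability. Call round $t$ *uncertain* if $\nu_t>\theta$, and *confident* otherwise. The screen passes the first $A$ uncertain rounds and predicts $\widehat y_t$ in all other rounds. Note that both $T$ and the number of reference predictors are at most $e^{a/2}$.

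*First step: There are few uncertain rounds.* Let $U$ be their number. In each of them, any reference predictor errs with conditional probability at least $\theta$. By (1), its number $M$ of errors in these rounds satisfies $\mathbb E\,e^{\theta U/2-M}\le1$. Some reference predictor has $M\le\ell$, so
$$\mathbb P[U>A]\le e^{a/2}e^{\ell-\theta A/2}\le1/T .$$
When $U\le A$, the screen predicts exactly in the confident rounds.

*Second step: Only experts close to the predictions matter.* For a set $B$ of confident rounds, let $\xi(B)$ be the number of $t\in B$ with $\widehat y_t\ne y_t$. Let $B_h$ be the set of confident rounds with $h(x_t)\ne\widehat y_t$. The regret against $h$ over the confident rounds is $2\xi(B_h)-|B_h|$.

Call $B$ *predictable* if the event $t\in B$ is determined by the past examples and $x_t$. Conditioning one round at a time shows that, for predictable $B$ and $z\ge1$,
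$$\mathbb E\left[z^{\xi(B)}e^{-\theta z|B|}\right]\le1 .\tag{4}$$
Apply (4) with $z=1/(4\theta)\ge3$ to the sets on which the reference predictors disagree with $\widehat y_t$. By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $\xi(B_h)\ln z\le|B_h|/4+a$ for all $h$. Since $\ln z\ge1$, this gives
$$2\xi(B_h)-|B_h|\le\frac{D-|B_h|}2\qquad\text{for all }h\in\mathcal H .$$
Each of the two exceptional events contributes at most $1$ to the expected regret. This proves (2). It also shows that
$$\mathbb E\max_h r(h)\le2+2\,\mathbb E\,W,\qquad W=\max\{\xi(B_h):|B_h|\le D\},\tag{5}$$
where an empty maximum is $0$.

*Third step: Covering the sets $B_h$ by few small predictable sets.* Let $P(\sigma,x)$ be the answer of the screen of Lemma 3 at $x$, after it has processed the list of examples $\sigma$. Define it arbitrarily if no expert is consistent with $\sigma$.

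For $S,E\subseteq\{1,\dots,T\}$ with $|E|\le k$, we construct a set $B(S,E)$. Start with an empty list $\sigma$. In each confident round $t$, compute $o_t=P(\sigma,x_t)$ and proceed as follows.

- If $t\in E$ and $o_t$ is a label, append $(x_t,1-o_t)$ to $\sigma$.
- If $t\in S$ and $o_t$ is a pass, append $(x_t,\widehat y_t)$ to $\sigma$.
- Select $t$ if $t\in E$ or $o_t\ne\widehat y_t$. In particular, every pass is selected.

Let $B(S,E)$ consist of the first $18wD$ selected rounds. For fixed $S$ and $E$, this set is predictable.

Now fix the whole sequence and an expert $h$ with $|B_h|\le D$. Let $S$ contain each round independently with probability $1/(4D)$. Consider the *ideal run* over the confident rounds, which appends $(x_t,h(x_t))$ whenever $o_t=1-h(x_t)$, and also whenever $o_t$ is a pass and $t\in S$. Let $E$ be the set of rounds of the first kind. The list is labeled by $h$, so Lemma 3 shows that $|E|\le k$ and that at most $w$ passes fall in $S$.

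Whether round $t$ is a pass depends on $S$ only through earlier rounds. Hence the expected number of passes is at most $4wD$, and it exceeds $16wD$ with probability at most $1/4$. Also, $S$ meets $B_h$ with probability at most $1/4$.

Suppose that neither event occurs. Then $h(x_t)=\widehat y_t$ in the confident rounds of $S$, so the construction of $B(S,E)$ reproduces the ideal run. Every $t\in B_h$ is selected, because $o_t=\widehat y_t$ would put $t$ in $E$. Conversely, every selected round is a pass or belongs to $E\cup B_h$. Since $k<d<w$, at most $16wD+k+D\le18wD$ rounds are selected. Therefore $B_h\subseteq B(S,E)$.

We have shown that, for every sequence and every $z\ge1$,
$$z^W\le2\,\mathbb E_S\sum_{|E|\le k}z^{\xi(B(S,E))}.$$
Take $z=1/(18\theta wD)$ and average over the sequence. By (4), $\mathbb E\,z^W\le2e(T+1)^k$. Jensen's inequality gives $\mathbb E\,W\le(k\ln(T+1)+2)/\ln z$, and (3) follows from (5). ∎

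### B. Screening with few labels

Let $F$ be a full-information screen or forecaster for at most $T$ rounds. Its *sampled version*, for at most $bT$ rounds, is defined as follows. Split time into blocks of length $b$, choose one position uniformly and independently in each block, and query these positions only. In every round $t$ of block $i$, act as $F$ would act at $x_t$, given the examples and moves at the sampled positions of blocks $1,\dots,i-1$. Fresh randomization is used in each round.

The moves in a block are independent of the position sampled in that block. Hence, for each $h$,
$$\mathbb E\,r(h)=b\;\mathbb E\big[\text{regret of }F\text{ against }h\text{ on the sampled sequence}\big].\tag{6}$$
Positions beyond the end of the sequence contribute nothing to either side.

*Lemma 5:* Let $T,\theta,a,\Gamma$ be as in Lemma 4, and let $b=\lceil n'/T\rceil$. There is a screen for at most $n'$ rounds that makes at most $T$ queries and never passes more than a prescribed number $O((L+ba)/\theta)$ of rounds. It satisfies $\mathbb E\,r(h)\le b(\Gamma+2)$ for every expert $h$ that errs at most $L$ times.

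PROOF. Take the sampled version of the screen of Lemma 4 with $\ell=2L/b+a$. By (1), the probability that $h$ errs at more than $\ell$ sampled positions is at most $e^{-a}\le1/T$. Thus (6) gives $\mathbb E\,r(h)\le b(\Gamma+1)$.

Let $\Pi$ be the total number of passes, and let $\Pi'\le A$ be the number of passes at sampled positions. Applying (1) block by block gives $\mathbb E\,e^{\Pi/(2b)-\Pi'}\le1$. Hence $\Pi>2b(A+a)$ with probability at most $1/T$. Replace all passes beyond this number by the prediction $0$, leaving the simulation unchanged. This adds at most $b$ to the expected regret. ∎

When $\kappa_w=0$, the screen need not sample the whole sequence.

*Lemma 6:* Suppose that $\kappa_w=0$, and let $J$ be a positive integer. There is a screen for $n$ rounds that makes at most $8Jw$ queries and at most $32w(J+4L)$ passes. It satisfies $\mathbb E\,r(h)\le2ne^{-J/2}$ for every expert $h$ that errs at most $L$ times.

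PROOF. Call an expert *alive* if it has erred on at most $J$ queried examples. If two alive experts disagree at $x_t$, the screen passes, and it queries with probability $\rho=J/(J+4L)$. Otherwise it predicts the common label, or $0$ if no expert is alive.

Suppose that $s$ queries are made. For each of them, fix two experts that were alive and disagreed at that time. Keep each queried example independently with probability $1/(4J)$. Call an example *good* if it is kept and none of the at most $2J$ earlier queried errors of its two experts is kept. Each example is good with probability at least $1/(8J)$, so some outcome has $v\ge s/(8J)$ good examples.

At each good example, both labels are realized by experts consistent with all earlier good examples. Taking the observed labels as defaults shows that $\mathcal H$ is $(v,1)$-rich. Thus $v<w$ and $s<8Jw$.

It follows from (1) that the number of passes exceeds $32w(J+4L)=32Jw/\rho$ with probability at most $e^{8Jw-16Jw}\le e^{-J/2}$. Replace any further passes by the prediction $0$. Also by (1), the expert $h$ ceases to be alive with probability at most $e^{2\rho L-J}\le e^{-J/2}$. Outside these two events, every prediction agrees with $h$. ∎

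### C. Combining the stages

PROOF OF THEOREM 2. Put $\mu=m/d$, $k=\kappa_w$ and $\Phi=\Phi(k)$. The symbol $\lesssim$ hides constants that depend only on $\varepsilon$. If $k<d$, then $w>d$, and therefore
$$d\le\mu^{1/4},\qquad m\le\mu^{5/4}.\tag{7}$$
We may assume that $\mu$ exceeds a large constant depending on $\varepsilon$. Indeed, for bounded $\mu$ the claimed bound is at least a constant times $n$: if $k=d$ because $\Phi\ge n/\mu$, and otherwise because $m$ is bounded by (7).

Let $T=\lfloor m/3\rfloor$, so that $T\ge d$ and $a\le2d\ln\mu$. Fix a sequence and a best expert $h$. Conditionally on the randomization of the earlier stages, each stage in Figure 2 faces a fixed sequence on which $h$ errs at most $L$ times. The total regret is the sum of the regrets of the three stages against $h$.

*First stage.* We construct $S_1$ with expected regret $\lesssim\Phi+ne^{-\sqrt m}$ and with a prescribed bound $n_2$ on its number of passes, such that
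$$n_2\le T\qquad\text{or}\qquad\frac{n_2\ln\mu}\mu\lesssim\Phi .\tag{8}$$

Suppose first that $k\ge1$. Use Lemma 5 with $n'=n$ and $\theta=\mu^{-(1-\varepsilon)/2}$. For large $\mu$ we have $\ln(1/(4\theta))\ge(\ln\mu)/4$, so $D\le33d$. If $k=d$, then (2) gives $\Gamma\lesssim k$. If $k<d$, then
$$18\theta wD\le594\,\mu^{-\varepsilon/2}\le\mu^{-\varepsilon/4},$$
and (3) and (7) again give $\Gamma\lesssim k$. In both cases the regret is $\lesssim kn/m$, and
$$n_2\lesssim\mu^{(1-\varepsilon)/2}\left(L+\frac{n\ln\mu}\mu\right).$$
Consequently $n_2(\ln\mu)/\mu\lesssim L\mu^{-1/2}+n\mu^{-5/4}$. Since $k/d\ge\mu^{-1/4}$, the last term is at most $kn/m$, and (8) holds.

Suppose now that $k=0$. Use Lemma 6 with $J=\lceil2\sqrt m\rceil$. The regret is at most $2ne^{-\sqrt m}$. We have $Jw\le3m\mu^{-\varepsilon}$, so $32Jw\le T/2$ for large $\mu$, and the query budget is respected. If $n_2=32w(J+4L)$ exceeds $T$, then $n_2\le256wL\le256\mu^{1/2-\varepsilon}L$, which gives (8).

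*Second stage.* If $n_2\le T$, let $S_2$ pass every round, and put $n_3=n_2$. Otherwise use Lemma 5 with $n'=n_2$, $\theta=1/12$ and the bound (2). Here $ba\lesssim n_2(\ln\mu)/\mu\lesssim\Phi$. So $S_2$ has expected regret $\lesssim\Phi$ and passes at most $n_3\lesssim L+\Phi$ rounds.

*Third stage.* If $n_3\le T$, query every round received and use Lemma 10 in Appendix II. The expected regret is $\lesssim d+\sqrt{dL}$. Otherwise use the sampled version of the forecaster of Lemma 10, with loss bound $T$ and block length $\lceil n_3/T\rceil$. By (6), its expected regret is
$$\lesssim\frac{n_3}T\sqrt{dT}\lesssim(L+\Phi)\sqrt{\frac dm}\lesssim\Phi .$$

Each stage makes at most $T$ queries on every run. Adding the three regret bounds completes the proof. ∎

## IV. Lower bounds for label efficient prediction

### A. A lower bound for every class

*Theorem 7:* There is a universal constant $c>0$ such that, for every class, all $d\le m\le n$ and all $0\le L\le n$,
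$$V(n,m,L)\ge c\,\Phi(\kappa_{4m}).$$

PROOF. We give three random constructions. Each produces a sequence and an expert $h$ that errs at most $L$ times. A sequence shorter than $n$ is completed with examples labeled by $h$, which cannot reduce the regret against $h$.

*The term $d$.* Follow a uniformly random path in a tree of depth $d$ all of whose paths are realized. The expected regret is at least $d/2$.

*The term $kn/m$, where $k=\kappa_{4m}$.* We may assume that $k\ge1$ and $n\ge4m$, since otherwise this term is at most $4d$. Descend a tree that witnesses $(4m,k)$-richness, and repeat each example for a block of $b=\lfloor n/(4m)\rfloor$ rounds. Call a block *active* if fewer than $k$ departures precede it. In an active block, depart from the default label with probability $p=k/(8m)\le1/2$. After $k$ departures, continue with examples labeled by a consistent expert.

The expected number of departures is at most $k/2$, so each of the $4m$ blocks is active with probability at least $1/2$. The expected number of active blocks without a query is therefore at least $2m-m=m$. Until its first query in an active block, the behavior of the forecaster is conditionally independent of the label of that block. Hence each prediction in an active block without a query is wrong with conditional probability at least $p$. The expected regret is at least $mpb\ge kn/(64m)$.

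*The terms involving $L$.* We adapt the constructions of [4], [13]. We may assume that $L\ge d$, since otherwise both terms are at most $d$. Put
$$m'=\min\{m,L\},\qquad b=\lfloor L/d\rfloor,\qquad\delta=\tfrac14\sqrt{d/m'} .$$
Choose a uniformly random path $(\sigma_1,\dots,\sigma_d)$ in the tree of the first construction, and an expert $h$ that realizes it. In phase $i$, present the $i$-th point of the path $b$ times, with independent labels equal to $\sigma_i$ with probability $(1+\delta)/2$. The expert $h$ errs at most $db\le L$ times. Each prediction that differs from $\sigma_i$ adds $\delta$ to the expected regret.

Let $m_i$ be the expected number of queries in phase $i$, so that $\sum_im_i\le m'$. Consider the two laws of the forecaster's view up to the end of phase $i$, given $\sigma_i=0$ and given $\sigma_i=1$. By the chain rule, the average of their two relative entropies is
$$m_i\,\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2m_i .$$
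By Pinsker's inequality, each prediction in phase $i$ differs from $\sigma_i$ with probability at least $\frac12\big(1-\delta\sqrt{3m_i/2}\big)$. The average of these bounds over $i$ is at least $1/4$. The expected regret is thus at least
$$\frac{\delta bd}4\ge\frac L{32}\sqrt{\frac d{m'}}=\frac1{32}\max\left\{L\sqrt{\frac dm},\ \sqrt{dL}\right\}.$$
Taking the largest of the three bounds proves the theorem. ∎

PROOF OF THEOREM 1. The lower bound follows from Theorem 7, since $\kappa_{4m}\ge\kappa$. For the upper bound, apply Theorem 2 with $\varepsilon=1/4$. The assumption $m\ge d^5w_0^4$ gives $w\ge w_0$, so $\kappa_w=\kappa$. If $\mathcal H$ is infinite, then $\kappa\ge1$ and $ne^{-\sqrt m}\le\kappa n/m$. If $n\le e^{\sqrt m}$, then $ne^{-\sqrt m}\le d$. ∎

### B. The scale in Theorem 2

Theorem 7 involves $\kappa_w$ at the scale $4m$, whereas Theorem 2 involves it at a scale close to $\sqrt m$. This difference cannot be removed, because noise can hide the event that would tell the forecaster where to look.

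*Theorem 8:* For every $\varepsilon>0$, the statement of Theorem 2 becomes false if the exponent $1/2-\varepsilon$ is replaced by $1/2+\varepsilon$.

PROOF. Fix a positive multiple $j$ of $16$, and let the integer $q$ tend to infinity. Constants in $O(\cdot)$ may depend on $j$. Put
$$M=q^4,\qquad\lambda=\lfloor q/\ln^2q\rfloor,\qquad s=jq/4,\qquad v=\lceil q\ln^2q\rceil .$$
Draw a list $\mathcal G$ of $q^{j+4}$ words in $\{0,1\}^M$, with independent letters equal to $1$ with probability $1/q$. We claim that the following properties hold with probability tending to one.

(i) $\mathcal G$ is not $(v,1)$-rich.

(ii) For every assignment of values to at most $s+1$ positions, at most $j+1$ of them ones, the fraction of matching words is at least half the probability that a random word matches.

If (i) fails, there are distinct positions $x_1,\dots,x_v$ and distinct words $g_0,\dots,g_v$ such that $g_i$ agrees with $g_0$ on $x_1,\dots,x_{i-1}$. Each of the $e^{O(v\ln q)}$ choices has probability at most $e^{-v(v-1)/(2q)}$, so a union bound applies. For (ii), each of the $e^{O(q\ln q)}$ assignments has at least $q^3e^{-j}$ matching words in expectation, and Chernoff's bound applies. Fix a list with both properties.

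Let $\mathcal X$ consist of $\lambda$ copies of $\{1,\dots,M\}$. Each expert equals a word of $\mathcal G$ on one copy and is zero elsewhere. Then $d\le\log_2|\mathcal H|=O(\ln q)$. A label $1$ identifies the copy, so (i) implies that $\mathcal H$ is not $(v+1,2)$-rich. Thus $\kappa_w\le1$ for $w>v$. Take
$$n=\lambda M,\qquad m=\lambda s/4,\qquad L=2n/q .$$
For large $q$ we have $\lfloor(m/d)^{1/2+\varepsilon}/d\rfloor>v$, and
$$\Phi(1)+ne^{-\sqrt m}=\big(16/j+o(1)\big)\,q^3 .\tag{9}$$

Present all points of $\mathcal X$ in order. Label a uniformly random copy $I$ by a uniformly random word of the list. Label every other point independently, by $1$ with probability $1/q$. Let $h$ be the corresponding expert. It errs more than $L$ times with probability $o(1/n)$, and the expected regret against it outside copy $I$ is nonnegative.

To count the mistakes inside copy $I$, consider first the null law under which this copy is labeled like all the others. By Markov's inequality, the forecaster makes more than $s$ queries there with probability at most $1/4$. Likewise, it sees more than $j$ ones among the first $s$ of these queries with probability at most $1/4$.

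For a position of copy $I$, consider the event that the forecaster errs there, having previously made at most $s$ queries in this copy and seen at most $j$ ones in it. This event has null probability at least $1/(2q)$. Given $I$, the other labels, and the forecaster's randomization, it is a disjoint union of assignments covered by (ii). Its true probability is therefore at least $1/(4q)$.

Summing over the $M$ positions gives $V(n,m,L)\ge q^3/4-o(1)$. The ratio of this bound to (9) tends to $j/64$, and $j$ is arbitrary. ∎

## Appendix I. A minimax lemma

*Lemma 9:* Consider full-information screens for at most $T$ rounds that never pass more than $A$ times. Fix a set $\mathcal S$ of sequences and a bounded cost depending on the sequence and the moves. Suppose that, for every finitely supported distribution on $\mathcal S$, some such screen has expected cost at most $v$. Then a single randomized screen of this kind has expected cost at most $v$ on every sequence in $\mathcal S$.

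PROOF. Describe a randomized screen by its distribution over the allowed moves, given the past examples, its past moves, and the current point. These descriptions form a product of simplices, which is compact. The expected cost on a fixed sequence is a continuous function of finitely many coordinates, so the screens with cost at most $v$ on that sequence form a closed set.

By von Neumann's minimax theorem, any finitely many sequences admit a mixture of deterministic screens with cost at most $v$ on each. Conditioning on the past moves puts this mixture in the form above. The closed sets thus have the finite intersection property, and hence a common point. ∎

## Appendix II. Small losses with full information

The mistake bound $L+O(d+\sqrt{dL})$ is proved in [6]. We need a comparison with the actual loss of the best expert, which may be smaller than $L$.

*Lemma 10:* For all integers $T\ge1$ and $L\ge0$, there is a full-information forecaster with expected regret $O(d+\sqrt{dL})$ on every sequence of length at most $T$ on which some expert errs at most $L$ times.

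PROOF. By Lemma 9 with $A=0$, we may assume that the sequence has a known distribution. Predict $\widehat y_t$, with conditional error probability $\nu_t$, as in Lemma 4. For the analysis, mark every round with a mistake, and mark every other round independently with probability $\nu_t/(1-\nu_t)$. Given the past, the point $x_t$, and the fact that round $t$ is marked, the label $y_t$ is a fair coin. The forecaster is correct in unmarked rounds, so its regret is at most its regret on the $K$ marked rounds.

Extend the marked subsequence indefinitely, using a fixed point, fresh fair labels, and the prediction $0$. Let $Y_j$ be the regret on the first $j$ rounds of the extended sequence, and put $K_0=100(d+L)$. In the added rounds, the forecaster and any previously chosen expert have the same expected loss. Hence
$$\mathbb E\,Y_K\le\mathbb E\,Y_{K_0}+\mathbb E\,(K-K_0)_+ .$$
All forecasters have the same expected loss on fair labels, so (F2) gives $\mathbb E\,Y_{K_0}=O(\sqrt{dK_0})$.

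If $K\ge j$, some expert errs at most $L$ times in the first $j$ rounds of the extended sequence. For $j\ge K_0$, (F1) and Hoeffding's inequality bound the probability of this event by $(ej/d)^de^{-j/8}\le e^{-j/16}$. Therefore $\mathbb E\,(K-K_0)_+\le16$, and the lemma follows. ∎

## References

[1] D. Helmbold and S. Panizza, "Some label efficient learning results," in *Proc. 10th Conference on Computational Learning Theory*, 1997, pp. 218–230.

[2] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Transactions on Information Theory*, vol. 51, no. 6, pp. 2152–2162, 2005.

[3] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. Conference on Learning Theory*, 2009.

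[5] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," in *Proc. ACM Symposium on Theory of Computing*, 2021.

[6] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran, "Optimal prediction using expert advice and randomized Littlestone dimension," in *Proc. Conference on Learning Theory*, 2023.

[7] S. Bhaskar, "Thicket density," *Journal of Symbolic Log*, vol. 86, no. 1, 2021.

[8] R. M. Castro, F. Hellström, and T. van Erven, "Adaptive selective sampling for online prediction with experts," in *Advances in Neural Information Processing Systems*, 2023.

[9] A. Sekhari, K. Sridharan, W. Sun, and R. Wu, "Selective sampling and imitation learning via online regression," in *Advances in Neural Information Processing Systems*, 2023.

[10] S. Hanneke and L. Yang, "Toward a general theory of online selective sampling: Trading off mistakes and queries," in *Proc. International Conference on Artificial Intelligence and Statistics*, 2021.

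[11] S. Hanneke, "Agnostic active learning is always better than passive learning," in *Advances in Neural Information Processing Systems*, 2025.

[12] M. Kääriäinen, "Active learning in the non-realizable case," in *Proc. Algorithmic Learning Theory*, 2006.

[13] A. Beygelzimer, S. Dasgupta, and J. Langford, "Importance weighted active learning," in *Proc. International Conference on Machine Learning*, 2009.

[14] A. Sayedi, M. Zadimoghaddam, and A. Blum, "Trading off mistakes and don't-know predictions," in *Advances in Neural Information Processing Systems*, 2010.

[15] C. Zhang and K. Chaudhuri, "The extended Littlestone's dimension for learning with mistakes and abstentions," in *Proc. Conference on Learning Theory*, 2016.

[16] V. Raman, U. Subedi, A. Raman, and A. Tewari, "Apple tasting: Combinatorial dimensions and minimax rates," in *Proc. Conference on Learning Theory*, 2024.

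[17] G. Neu and N. Zhivotovskiy, "Fast rates for online prediction with abstention," in *Proc. Conference on Learning Theory*, 2020.

[18] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," in *Proc. Conference on Learning Theory*, 2009.

[19] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete and Computational Geometry*, vol. 4, pp. 387–421, 1989.
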